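# THE ACCURACY EXPONENT THREE IS OPTIMAL IN ONE-BIT RECOVERY OF EFFECTIVELY GROUP-SPARSE SIGNALS AT LARGE SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider effectively $s$-group-sparse unit vectors in $\mathbb R^d$, with $G$ groups of size $g$. The signs of $m\gtrsim\varepsilon^{-3}(s\log(eG/s)+sg)$ Gaussian measurements determine all such vectors up to an error $\varepsilon$. We prove that no choice of measurement matrix lowers the exponent in this bound. For every small $\varepsilon$, every $g$, and all $s$ above a tower-type threshold $s_0(\varepsilon,g)$, any matrix with $m\le d/8$ rows that achieves this accuracy has $m\gtrsim\varepsilon^{-3}sg/\log^{3/2}(1/\varepsilon)$. Unquantized measurements achieve the exponent two, so in this regime the loss is caused by quantization itself. The proof combines a localized plank lemma, a regularized radial isotropic position, and polynomial filters for sparse rows.

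***Index Terms*—** Compressed sensing, group-sparsity, hyperplane tessellations, lower bounds, plank problem

## 1. INTRODUCTION

In *1-bit compressed sensing* [1], a structured signal has to be estimated from the signs of a few linear measurements. Signals are rarely exactly sparse, and since the work of Plan and Vershynin [2] a standard model has been the set of *effectively sparse* vectors. Koep, Behboodi and Mathar [3] studied its group version. The best of their three recovery guarantees reaches accuracy $\varepsilon$ with

$$m\gtrsim\varepsilon^{-\alpha}\big(s\log(eG/s)+sg\big),\qquad\alpha=3,\tag{1}$$

Gaussian measurements (see also [4, 5]). At constant accuracy this matches unquantized sensing. However, unquantized measurements achieve $\alpha=2$ [6]. This raises the question whether a better matrix can remove the extra factor $\varepsilon^{-1}$.

Chen, Mazumdar and Yuan [7] recently showed that $\alpha=3$ is sharp, up to logarithms, for effectively sparse vectors and the standard random ensembles. A cubic lower bound for random affine tessellations appears in [8]. Both results use the distribution of the rows. For arbitrary matrices, the lower bounds we know of are of order $\varepsilon^{-1}$, from counting cells [9, 10], and $\varepsilon^{-2}$, from Gelfand widths [6].

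We show that (1) fails for every $\alpha<3$, however the matrix is chosen. If $\varepsilon$ is small and $s\ge s_0(\varepsilon,g)$, then every matrix and every decoder require

$$m\gtrsim\min\Big\{d,\ \frac{sg}{\varepsilon^{3}\log^{3/2}(1/\varepsilon)}\Big\}$$

for uniform recovery (Thm. 4.1). To our knowledge this is new even for $g=1$. It follows from a general construction of indistinguishable signals (Thm. 3.1), which also allows arbitrary fixed quantization thresholds.

Our threshold $s_0$ is a tower of exponentials of height $O(\varepsilon^{-2})$. The result therefore concerns the regime in which $\varepsilon$ and $g$ are fixed and $s\to\infty$. It does not exclude bounds with a smaller exponent and an additional factor that grows with $s$, such as a power of $\log d$.

### Notation

Vectors and matrices are set in boldface, and $\mathbf I$ is the identity. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We write $\preceq$ for the semidefinite order, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{1\to1}$ for the operator norm on $\ell_1$. For symmetric matrices the latter equals the operator norm on $\ell_\infty$. Finally, $t_\pm=\max\{\pm t,0\}$ and

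$$\theta(\varepsilon):=\varepsilon^{3/2}\log^{3/4}(1/\varepsilon).$$

## 2. SIGNAL AND ACQUISITION MODEL

Let $\mathcal I=\{\mathcal I_1,\dots,\mathcal I_G\}$ partition the $d=Gg$ coordinates into groups of size $g$. For unequal sizes, our lower bounds apply after discarding coordinates. Put $\|\mathbf x\|_{\mathcal I,p}=(\sum_j\|\mathbf x_{\mathcal I_j}\|_2^p)^{1/p}$. For an integer $s\le G$, let $\sigma_s(\mathbf x)$ be the Euclidean distance from $\mathbf x$ to the vectors supported on at most $s$ groups.

**Definition 2.1** (Signal sets)**.** *For $0<p\le1$, let*

$$\mathcal E^p_{\mathcal I,s}=\{\mathbf x\in\mathbb S^{d-1}:\|\mathbf x\|_{\mathcal I,p}\le s^{1/p-1/2}\}.$$

*The elements of $\mathcal E_{\mathcal I,s}:=\mathcal E^1_{\mathcal I,s}$ are called effectively $s$-group-sparse.*

We observe $\operatorname{sgn}(\mathbf A\mathbf x)$ for a fixed matrix $\mathbf A\in\mathbb R^{m\times d}$, with $\operatorname{sgn}(0)=1$. Uniform recovery is governed by the following notion, used in [3].

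**Definition 2.2** ($\varepsilon$-Tessellation)**.** *The matrix $\mathbf A$ induces an $\varepsilon$-tessellation on $\mathcal K\subset\mathbb S^{d-1}$ if any two points of $\mathcal K$ with the same observations are at Euclidean distance at most $\varepsilon$.*

Given an $\varepsilon$-tessellation, every point of $\mathcal K$ consistent with the observations is an $\varepsilon$-accurate estimate. Conversely, if some decoder has error at most $\varepsilon$ on all of $\mathcal K$, then $\mathbf A$ induces a $2\varepsilon$-tessellation. Lower bounds for tessellations thus apply to all decoders.

## 3. INDISTINGUISHABLE SIGNALS

We look for a segment of length about $\varepsilon$ that crosses no measurement hyperplane. Informally, we start at a random group-sparse point and take a very sparse step. This should cross about $\varepsilon m$ hyperplanes. A dense correction of norm about $\varepsilon\sqrt{\varepsilon m/d}$ should then undo the crossings.

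For an arbitrary matrix there are three obstacles. A correction may create new crossings, rows may cluster near low-dimensional subspaces, and rows may have large entries. The next three lemmas deal with these in turn.

### 3.1. Escaping from Slabs

The first lemma localizes the extremal argument in Bang's solution of the plank problem [11]. It finds a point outside a family of slabs, at a cost that involves only the slabs close to the origin.

**Lemma 3.1.** *Let $\mathbf u_i\in\mathbb S^{d-1}$, $c_i>0$, $z_i\in\mathbb R$ and $\delta_i\ge0$ be finite families with $\sum_ic_i\mathbf u_i\mathbf u_i^\top\preceq\mathbf I$. Then there is $\mathbf v\in\mathbb R^d$ such that $|z_i+\langle\mathbf u_i,\mathbf v\rangle|\ge\delta_i$ for all $i$, and*

$$\|\mathbf v\|_2^2\le64\sum_{i:\ c_i|z_i|<4\delta_i}\delta_i^2/c_i .$$

*Proof.* Replacing $(\mathbf u_i,z_i)$ by its negative if necessary, assume $z_i\ge0$. Let $\mathbf v$ minimize the continuous coercive function

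$$F(\mathbf v)=\tfrac12\|\mathbf v\|_2^2-4\sum_i\delta_i\big(z_i+\langle\mathbf u_i,\mathbf v\rangle\big)_- .$$

Fix $i$ with $\delta_i>0$ and put $t=z_i+\langle\mathbf u_i,\mathbf v\rangle$. For $a\ge0$ we have $(t+a)_-+(t-a)_--2t_-=(a-|t|)_+$. All terms of $F$ except the quadratic one are concave, so

$$0\le F(\mathbf v+2\delta_i\mathbf u_i)+F(\mathbf v-2\delta_i\mathbf u_i)-2F(\mathbf v)\le4\delta_i^2-4\delta_i(2\delta_i-|t|)_+ .$$

Hence $|t|\ge\delta_i$.

Next, put $y_i=|\langle\mathbf u_i,\mathbf v\rangle|$. From $F(\mathbf v)\le F(\mathbf 0)=0$ we get

$$\tfrac12\|\mathbf v\|_2^2\le\sum_i4\delta_i(y_i-z_i)_+ .$$

If $c_iz_i\ge4\delta_i$, the $i$-th term is at most $c_iz_i(y_i-z_i)_+\le c_iy_i^2/4$. Otherwise it is at most $4\delta_iy_i\le c_iy_i^2/4+16\delta_i^2/c_i$. Since $\sum_ic_iy_i^2\le\|\mathbf v\|_2^2$, the claim follows. ☐

The hypothesis of Lem. 3.1 can be enforced by a contraction whose distance from the identity is controlled by $\sum_ic_i$. This is a regularized form of the radial isotropic position of Barthe and Forster [12, 13]. A similar variational problem defines the regularized Tyler estimator [14].

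**Lemma 3.2.** *Let $\mathbf b_1,\dots,\mathbf b_m\in\mathbb R^d$ and $c_1,\dots,c_m>0$. There is a symmetric matrix $\mathbf 0\preceq\mathbf T\preceq\mathbf I$ such that*

$$\|\mathbf I-\mathbf T\|_F^2\le\sum_ic_i,\qquad\sum_{i:\ \mathbf T\mathbf b_i\ne\mathbf 0}c_i\frac{(\mathbf T\mathbf b_i)(\mathbf T\mathbf b_i)^\top}{\|\mathbf T\mathbf b_i\|_2^2}\preceq\mathbf I .$$

*Proof.* For $\nu>0$, maximize

$$\log\det\mathbf Q-\operatorname{tr}\mathbf Q-\sum_ic_i\log(\nu+\mathbf b_i^\top\mathbf Q\mathbf b_i)$$

over positive definite $\mathbf Q$. A maximizer exists, because the objective tends to $-\infty$ if an eigenvalue tends to $0$ or $\infty$. It satisfies

$$\mathbf Q^{-1}-\mathbf I=\sum_i\frac{c_i\mathbf b_i\mathbf b_i^\top}{\nu+\mathbf b_i^\top\mathbf Q\mathbf b_i}.$$

Multiplying on both sides by $\mathbf T_\nu=\mathbf Q^{1/2}$ gives

$$\mathbf I-\mathbf T_\nu^2=\sum_ic_i\frac{(\mathbf T_\nu\mathbf b_i)(\mathbf T_\nu\mathbf b_i)^\top}{\nu+\|\mathbf T_\nu\mathbf b_i\|_2^2}.\tag{2}$$

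Thus $\mathbf T_\nu\preceq\mathbf I$ and $\|\mathbf I-\mathbf T_\nu\|_F^2\le\operatorname{tr}(\mathbf I-\mathbf T_\nu^2)\le\sum_ic_i$. Let $\mathbf T$ be a subsequential limit as $\nu\to0$. Drop from (2) the positive semidefinite terms with $\mathbf T\mathbf b_i=\mathbf 0$, and pass to the limit in the others. ☐

### 3.2. Filtering Sparse Rows

We next remove sparse rows by an operator whose $\ell_1$-norm does not depend on the dimension. Polynomial approximation is a classical source of such locality estimates [15]. Localized approximate kernel vectors of random sparse matrices were studied in [16].

**Lemma 3.3.** *Let $\mathbf f_1,\dots,\mathbf f_m\in\mathbb R^d$ have norm at most one and at most $D\ge1$ nonzero entries each. Let $\eta\in(0,1)$. There is a symmetric matrix $\mathbf 0\preceq\mathbf M\preceq\mathbf I$ such that*

$$\operatorname{rank}(\mathbf I-\mathbf M)\le2m,\qquad\sum_i\|\mathbf M\mathbf f_i\|_2^2\le\eta m,\qquad\|\mathbf M\|_{1\to1}\le L(D,\eta):=2^{\lceil D^2/\eta\rceil}.$$

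*Proof.* At most $m$ coordinates lie in more than $D$ of the supports. Let $\mathbf P$ project onto the remaining coordinates, and put $\mathbf H=\sum_i(\mathbf P\mathbf f_i)(\mathbf P\mathbf f_i)^\top$. Then $\mathbf H$ commutes with $\mathbf P$, has rank at most $m$, and satisfies $\|\mathbf H\|_{1\to1}\le D\sqrt D\le D^2$. In particular, $\mathbf 0\preceq\mathbf H\preceq D^2\mathbf I$.

Set $n=\lceil D^2/\eta\rceil$ and $\mathbf M=\mathbf P(\mathbf I-\mathbf H/D^2)^n$. This matrix fixes $\operatorname{range}\mathbf P\cap\ker\mathbf H$, which has codimension at most $2m$. Also $\|\mathbf M\|_{1\to1}\le2^n$. Finally,

$$\sum_i\|\mathbf M\mathbf f_i\|_2^2=\operatorname{tr}\big(\mathbf H(\mathbf I-\mathbf H/D^2)^{2n}\big)\le mD^2/n\le\eta m.\qquad☐$$

### 3.3. The Construction

The three lemmas combine into our main technical result.

**Theorem 3.1.** *There are absolute constants $\varepsilon_0,C>0$ such that for all $\varepsilon\in(0,\varepsilon_0]$, $R\ge1$ and $g\ge1$ there is $s_0(\varepsilon,R,g)$ with the following property. Let $s_0\le s\le G\le Rs$ and $m\le d/8$. For every $\mathbf A\in\mathbb R^{m\times d}$ and $\boldsymbol\tau\in\mathbb R^m$, there are vectors $\mathbf x^+,\mathbf x^-$ with norms in $[1/4,4]$ such that*

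$$\operatorname{sgn}(\mathbf A\mathbf x^+-\boldsymbol\tau)=\operatorname{sgn}(\mathbf A\mathbf x^--\boldsymbol\tau),$$

$$\Big\|\frac{\mathbf x^+}{\|\mathbf x^+\|_2}-\frac{\mathbf x^-}{\|\mathbf x^-\|_2}\Big\|_2\ge\varepsilon,\qquad\sigma_s(\mathbf x^\pm)\le C\,\theta(\varepsilon).$$

*Proof.* It suffices to obtain separation $c\varepsilon$ for an absolute constant $c\in(0,1)$, since $\theta(\varepsilon/c)\lesssim\theta(\varepsilon)$. Throughout, $\varepsilon$ is below a sufficiently small absolute constant. Write $\theta=\theta(\varepsilon)$ and $K=5\sqrt{\log(1/\varepsilon)}$. Delete zero rows, and rescale the other rows $\mathbf a_i$ together with their thresholds so that $\|\mathbf a_i\|_2=1$.

*Step 0: Parameters.* Put

$$D_0=\lceil16Rg\varepsilon^{-9}\rceil,\qquad L_0=L(D_0,\varepsilon^5),\qquad k=\lceil\varepsilon^{-2}\rceil .$$

Starting from $D_1=1$, define for $l=1,\dots,k$

$$L_l=L(D_l,\varepsilon^2),\qquad\rho_l=\frac{\varepsilon^2}{RgL_0^2L_l^2},\qquad D_{l+1}=\lceil K^2L_l^2/\rho_l\rceil .\tag{3}$$

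Then $D_1<D_2<\dots$, and $\rho_l$ decreases. We take $s_0=200/\rho_k$. In particular, $d\ge s\ge200\varepsilon^{-2}$, and $\rho_ld\ge200$ for all $l$.

*Step 1: A center that is far from most hyperplanes.* Split $\mathbf a_i=\mathbf a_i'+\mathbf a_i''$, where $\mathbf a_i'$ holds the entries whose square exceeds $1/D_0$. Apply Lem. 3.3 to the $\mathbf a_i'$ with $D=D_0$ and $\eta=\varepsilon^5$. Call the resulting matrix $\mathbf M_0$, and put $\mathbf b_i=\mathbf M_0\mathbf a_i$. All but at most $\varepsilon m$ indices satisfy $\|\mathbf M_0\mathbf a_i'\|_2\le\varepsilon^2$, and hence

$$\|\mathbf b_i\|_2\le\varepsilon^2+\|\mathbf a_i''\|_2 .\tag{4}$$

Select each group independently with probability $\kappa=s/(4G)\ge1/(4R)$, and let $S$ be the union of the selected groups. With independent standard Gaussian vectors $\boldsymbol\gamma,\boldsymbol\gamma'$, put

$$\mathbf x_0=\frac{\boldsymbol\gamma_S}{\sqrt{\kappa d}}+\frac{\varepsilon^2\boldsymbol\gamma'}{\sqrt d},\qquad r_i=\langle\mathbf a_i,\mathbf x_0\rangle-\tau_i .$$

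Given $S$, the variable $\sqrt d\,r_i$ is Gaussian with variance $V_i\ge\varepsilon^4+W_i$, where $W_i=\|(\mathbf a_i'')_S\|_2^2/\kappa$. In particular, $r_i\neq0$ almost surely. We have

$$\mathbb EW_i=\|\mathbf a_i''\|_2^2,\qquad\operatorname{Var}W_i\le\kappa^{-1}\sum_j\|(\mathbf a_i'')_{\mathcal I_j}\|_2^4\le\frac g{\kappa D_0}\le\frac{\varepsilon^9}4 .$$

By Chebyshev's inequality, $V_i\ge\varepsilon^4/2+\|\mathbf a_i''\|_2^2$ with probability at least $1-\varepsilon$. If (4) also holds, then $V_i\ge\|\mathbf b_i\|_2^2/3$. Bounding the Gaussian density, we get in this case

$$\mathbb P\big(\sqrt d\,|r_i|\le t\|\mathbf b_i\|_2\ \big|\ S\big)\le2t\qquad(t>0).\tag{5}$$

Define the weights

$$c_i=\min\Big\{1,\ \varepsilon+\frac{8K\varepsilon\|\mathbf b_i\|_2}{\sqrt d\,|r_i|}\Big\}\in[\varepsilon,1].$$

For every index satisfying (4), Eq. (5) gives

$$\mathbb Ec_i\le2\varepsilon+\int_0^1\min\{1,16K\varepsilon/t\}\,dt\lesssim K\varepsilon\log(1/\varepsilon).$$

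The other indices contribute at most $\varepsilon m$ in total. Hence $\mathbb E\sum_ic_i\lesssim m\theta^2/\varepsilon^2$.

The number of selected groups has mean $s/4$ and variance at most $s/4$. Both $\|\boldsymbol\gamma_S\|_2^2/(\kappa d)$ and $\|\boldsymbol\gamma'\|_2^2/d$ have mean one and variance at most $12/s$. By the inequalities of Markov and Chebyshev, we can therefore fix a realization with

$$\tfrac12\le\|\mathbf x_0\|_2\le2,\qquad\sigma_{\lfloor s/2\rfloor}(\mathbf x_0)\le2\varepsilon^2,\qquad\frac{\varepsilon^2}d\sum_ic_i\lesssim\theta^2 .\tag{6}$$

*Step 2: Normalizing the rows.* Let $\mathbf T$ be given by Lem. 3.2 for the $\mathbf b_i$ and $c_i$. For $i\in J:=\{i:\mathbf T\mathbf b_i\ne\mathbf 0\}$, put

$$\mathbf u_i=\frac{\mathbf T\mathbf b_i}{\|\mathbf T\mathbf b_i\|_2},\qquad z_i=\frac{r_i}{\|\mathbf T\mathbf b_i\|_2}.$$

Then $\sum_{i\in J}c_i\mathbf u_i\mathbf u_i^\top\preceq\mathbf I$. For every $\mathbf v\in\mathbb R^d$,

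$$\langle\mathbf a_i,\mathbf M_0\mathbf T\mathbf v\rangle=\begin{cases}\|\mathbf T\mathbf b_i\|_2\,\langle\mathbf u_i,\mathbf v\rangle,&i\in J,\\0,&i\notin J.\end{cases}\tag{7}$$

Since $\|\mathbf T\mathbf b_i\|_2\le\|\mathbf b_i\|_2$, the definition of $c_i$ shows that

$$c_i|z_i|\ge8K\varepsilon/\sqrt d\qquad\text{whenever }i\in J\text{ and }c_i<1.\tag{8}$$

*Step 3: A sparse step with small tails.* The intervals $(1/D_{l+1},1/D_l]$, $1\le l\le k$, are disjoint. The squares of all entries of all the $\mathbf u_i$ sum to at most $m$. Hence there is an $l$ for which the squares lying in the $l$-th interval sum to at most $\varepsilon^2m$.

Fix this $l$ and write $\rho=\rho_l$. Split $\mathbf u_i=\mathbf u_i^{\rm hi}+\mathbf u_i^{\rm mid}+\mathbf u_i^{\rm lo}$ according to whether the square of an entry lies above, in, or below that interval. Apply Lem. 3.3 to the $\mathbf u_i^{\rm hi}$ with $D=D_l$ and $\eta=\varepsilon^2$. The resulting matrix $\mathbf M_1$ satisfies

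$$\sum_{i\in J}\|\mathbf M_1(\mathbf u_i^{\rm hi}+\mathbf u_i^{\rm mid})\|_2^2\le4\varepsilon^2m,\qquad\|\mathbf M_1\mathbf u_i^{\rm lo}\|_\infty\le\frac{L_l}{\sqrt{D_{l+1}}}\le\frac{\sqrt\rho}K .\tag{9}$$

Let $\boldsymbol\xi$ have independent entries, equal to $\pm\varepsilon/\sqrt{\rho d}$ with probability $\rho/2$ each and zero otherwise. Its covariance is $(\varepsilon^2/d)\mathbf I$. All expectations from now on refer to $\boldsymbol\xi$. For $i\in J$, put

$$Y_i=\frac{\sqrt d}\varepsilon\langle\mathbf M_1\mathbf u_i,\boldsymbol\xi\rangle,\qquad X_i=\frac{\sqrt d}\varepsilon\langle\mathbf M_1\mathbf u_i^{\rm lo},\boldsymbol\xi\rangle .$$

Both have variance at most one. By (9), $X_i$ is a sum of independent centered terms bounded by $1/K$. For $t\ge K/2$, Bernstein's inequality gives

$$\mathbb P(|X_i|>t)\le2\exp\Big(-\frac{t^2}{2+2t/(3K)}\Big)\le2e^{-Kt/5}.$$

Integrating, $\mathbb EX_i^2\mathbb 1_{\{|X_i|>K/2\}}\lesssim K^2e^{-K^2/10}\lesssim\varepsilon^2$. Moreover, considering which of $|X_i|$ and $|Y_i-X_i|$ is larger shows that

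$$Y_i^2\mathbb 1_{\{|Y_i|>K\}}\le4X_i^2\mathbb 1_{\{|X_i|>K/2\}}+4(Y_i-X_i)^2 .$$

Together with the first part of (9), this yields

$$\mathbb E\sum_{i\in J}Y_i^2\mathbb 1_{\{|Y_i|>K\}}\lesssim\varepsilon^2m .\tag{10}$$

*Step 4: Removing every crossing.* For each value of $\boldsymbol\xi$, apply Lem. 3.1 on $J$ with

$$\delta_i=2|\langle\mathbf u_i,\mathbf M_1\boldsymbol\xi\rangle|=2\varepsilon|Y_i|/\sqrt d,$$

and let $\mathbf v$ be the resulting vector. By (8), $c_i|z_i|<4\delta_i$ is possible only if $c_i=1$ or $|Y_i|>K$. Using $c_i\ge\varepsilon$, (10) and (6), we get

$$\mathbb E\|\mathbf v\|_2^2\lesssim\frac{\varepsilon^2}d\,\mathbb E\Big(\sum_{i\in J:\,c_i=1}Y_i^2+\frac1\varepsilon\sum_{i\in J}Y_i^2\mathbb 1_{\{|Y_i|>K\}}\Big)\lesssim\frac{\varepsilon^2}d\Big(\sum_ic_i+\varepsilon m\Big)\lesssim\theta^2 .\tag{11}$$

Define

$$\mathbf x=\mathbf x_0+\mathbf M_0\mathbf T\mathbf v,\qquad\mathbf h=\mathbf M_0\mathbf T\mathbf M_1\boldsymbol\xi,\qquad\mathbf x^\pm=\mathbf x\pm\mathbf h .$$

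By (7), $\langle\mathbf a_i,\mathbf h\rangle=0$ for $i\notin J$. For $i\in J$,

$$|\langle\mathbf a_i,\mathbf x\rangle-\tau_i|=\|\mathbf T\mathbf b_i\|_2\,|z_i+\langle\mathbf u_i,\mathbf v\rangle|\ge\|\mathbf T\mathbf b_i\|_2\,\delta_i=2|\langle\mathbf a_i,\mathbf h\rangle| .$$

Thus $\mathbf x^+$ and $\mathbf x^-$ have identical observations for every value of $\boldsymbol\xi$.

*Step 5: Sparsity and separation.* Put $\mathbf h_0=\mathbf M_0\mathbf M_1\boldsymbol\xi$. By Lem. 3.2 and (6),

$$\mathbb E\|\mathbf h-\mathbf h_0\|_2^2\le\frac{\varepsilon^2}d\|\mathbf I-\mathbf T\|_F^2\lesssim\theta^2 .$$

By (3) and $d\le Rsg$,

$$\mathbb E\|\mathbf h_0\|_1\le L_0L_l\,\varepsilon\sqrt{\rho d}\le\varepsilon^2\sqrt s .$$

We also have $\mathbb E\|\mathbf h\|_2^2\le\varepsilon^2$ and $\mathbb E\langle\mathbf x_0,\mathbf h\rangle^2\le4\varepsilon^2/d\le\varepsilon^4$.

To bound $\|\mathbf h_0\|_2$ from below, let $\boldsymbol\Pi$ be the orthogonal projection onto $\ker(\mathbf I-\mathbf M_0)\cap\ker(\mathbf I-\mathbf M_1)$. Its rank is at least $d-4m\ge d/2$. By symmetry of $\mathbf M_0$ and $\mathbf M_1$, we have $\boldsymbol\Pi\mathbf h_0=\boldsymbol\Pi\boldsymbol\xi$. The variable $\|\boldsymbol\Pi\boldsymbol\xi\|_2^2$ has mean at least $\varepsilon^2/2$ and variance at most

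$$\sum_j\Pi_{jj}^2\,\mathbb E\xi_j^4+\frac{2\varepsilon^4}{d^2}\|\boldsymbol\Pi\|_F^2\le\frac{3\varepsilon^4}{\rho d}.$$

So $\|\mathbf h_0\|_2\ge\varepsilon/2$, except with probability at most $48/(\rho d)<1/4$.

Now apply Markov's inequality, with failure probability $1/10$ each, to (11) and to the four upper bounds at the start of this step. We find a value of $\boldsymbol\xi$ with $\|\mathbf h_0\|_2\ge\varepsilon/2$ and

$$\|\mathbf v\|_2+\|\mathbf h-\mathbf h_0\|_2\lesssim\theta,\quad\|\mathbf h_0\|_1\lesssim\varepsilon^2\sqrt s,\quad\|\mathbf h\|_2\lesssim\varepsilon,\quad|\langle\mathbf x_0,\mathbf h\rangle|\lesssim\varepsilon^2 .$$

Removing the $\lfloor s/2\rfloor$ largest entries of $\mathbf h_0$ leaves a vector of norm at most $\|\mathbf h_0\|_1/\sqrt{\lfloor s/2\rfloor}\lesssim\varepsilon^2$. With (6), this gives $\sigma_s(\mathbf x^\pm)\lesssim\theta$.

Since $\theta/\varepsilon\to0$ as $\varepsilon\to0$, we have $\|\mathbf h\|_2\ge\varepsilon/4$. The norms of $\mathbf x$ and $\mathbf x^\pm$ lie in $[1/4,4]$. Moreover, $|\langle\mathbf x,\mathbf h\rangle|\lesssim\varepsilon^2$, so the angle between $\mathbf x$ and $\mathbf h$ lies in $[\pi/3,2\pi/3]$.

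The parallelogram spanned by $\mathbf x^+,\mathbf x^-$ has twice the area of the one spanned by $\mathbf x,\mathbf h$, and hence area $\gtrsim\varepsilon$. Therefore the sine of the angle between $\mathbf x^+$ and $\mathbf x^-$ is $\gtrsim\varepsilon$. The distance between their normalizations is at least this sine. ☐

*Remark 3.1.* The vector $\boldsymbol\tau$ covers any nonadaptive dithering. It also covers memoryless multi-level quantizers, if each threshold is counted as one row.

## 4. THE OPTIMAL NUMBER OF MEASUREMENTS

### 4.1. Arbitrary Matrices

We apply Thm. 3.1 to just enough groups to make the matrix compressive. If $m$ is small, the two signals then belong to the sets of Def. 2.1.

**Theorem 4.1.** *There is an absolute constant $\varepsilon_1>0$ such that for all $\varepsilon\in(0,\varepsilon_1]$ and $g\ge1$ there is $s_0(\varepsilon,g)$ with the following property. Let $s_0\le s\le G$ and $0<p\le1$. Every matrix $\mathbf A\in\mathbb R^{m\times d}$ that induces an $\varepsilon$-tessellation on $\mathcal E^p_{\mathcal I,s}$ satisfies*

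$$m\gtrsim\min\Big\{d,\ sg\,\big(\varepsilon^3\log^{3/2}(1/\varepsilon)\big)^{-p/(2-p)}\Big\}.$$

*In particular, for $\mathcal E_{\mathcal I,s}$ and $m\le d/8$, one has $m\gtrsim\varepsilon^{-3}sg/\log^{3/2}(1/\varepsilon)$.*

*Proof.* Put $q=2p/(2-p)\le2$ and $\beta=4C\theta(2\varepsilon)$, with $C$ from Thm. 3.1. Choose $\varepsilon_1\le\varepsilon_0/2$ so small that $\beta\le1$. It suffices to derive a contradiction from

$$m\le\min\{d/8,\ sg\beta^{-q}/64\}.$$

Let $s'=\lfloor s/4\rfloor$ and $N=\max\{s',\lceil8m/g\rceil\}\le G$. For $s\ge8$ we have

$$N\le s\beta^{-q}/4\le2\beta^{-2}s' .$$

Apply Thm. 3.1 to the columns in the first $N$ groups, with sparsity $s'$, accuracy $2\varepsilon$, $R=2\beta^{-2}$ and $\boldsymbol\tau=\mathbf 0$. This is permitted once $s$ exceeds a threshold depending only on $\varepsilon$ and $g$.

After normalization, we obtain two unit vectors at distance at least $2\varepsilon$ with the same observations. Each such vector $\mathbf x$ is supported on $N$ groups and satisfies $\sigma_{s'}(\mathbf x)\le\beta$. Apply Hölder's inequality separately to its $s'$ largest groups and to the others. Since $q(1-p/2)=p$, this gives

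$$\|\mathbf x\|_{\mathcal I,p}^p\le(s')^{1-p/2}+N^{1-p/2}\beta^p\le2(s/4)^{1-p/2}\le s^{1-p/2}.$$

Both vectors therefore lie in $\mathcal E^p_{\mathcal I,s}$, which contradicts the tessellation property. ☐

### 4.2. Comparison with Gaussian Matrices

Let $w(\mathcal K)=\mathbb E\sup_{\mathbf x\in\mathcal K}\langle\boldsymbol\gamma,\mathbf x\rangle$ be the Gaussian mean width. By [3, Lem. 3.3 and Eq. (4)],

$$w(\mathcal E_{\mathcal I,s})^2\lesssim s\log(eG/s)+sg .\tag{12}$$

The matching upper bound (1) is [3, Thm. 3.3], and we claim no novelty for it. For completeness, we include a direct net argument in the spirit of [4]. It uses only standard inequalities from [17].

**Lemma 4.1.** *Let $\mathcal K\subset\mathbb S^{d-1}$ and $\varepsilon\in(0,1)$. If $m\gtrsim\varepsilon^{-3}(w(\mathcal K)^2+1)$, then a standard Gaussian $m\times d$ matrix induces an $\varepsilon$-tessellation on $\mathcal K$ with probability at least $1-e^{-c\varepsilon m}$, where $c>0$ is absolute.*

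*Proof.* Put $r=\varepsilon/100$. By Sudakov's inequality, $\mathcal K$ has an $r$-net $\mathcal N\subset\mathcal K$ with $\log|\mathcal N|\lesssim w(\mathcal K)^2/r^2$. Fix $\mathbf x_0,\mathbf z_0\in\mathcal N$ at distance at least $\varepsilon/2$, and a two-dimensional subspace $H$ containing them.

Call a row $\mathbf a$ *good* if $\langle\mathbf a,\mathbf x_0\rangle\ge\varepsilon/7$, $\langle\mathbf a,\mathbf z_0\rangle\le-\varepsilon/7$, and its projection onto $H$ has norm at most two. A row is good if this projection has norm in $[1,2]$ and lies in the middle third of the separating wedge. This has probability $\gtrsim\varepsilon$. By Chernoff's bound, there are $n\gtrsim\varepsilon m$ good rows, except with probability $e^{-c'\varepsilon m}$.

Condition on the projections onto $H$. The components in $H^\perp$ remain independent standard Gaussian vectors. Symmetrization, contraction and Gaussian concentration show that, except with probability $e^{-n/2}$,

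$$\sup_{\mathbf x\in\mathcal K,\ \|\mathbf x-\mathbf x_0\|_2\le r}\ \frac1n\sum_{\mathbf a\text{ good}}|\langle\mathbf a,\mathbf x-\mathbf x_0\rangle|\le2r+\Big(r+\frac{2w(\mathcal K)}{\sqrt n}\Big)+r\le5r .$$

The same holds at $\mathbf z_0$. Since $10r<\varepsilon/7$, any $\mathbf x,\mathbf z\in\mathcal K$ within distance $r$ of $\mathbf x_0,\mathbf z_0$ are separated by some good row. A union bound over the pairs in $\mathcal N$ finishes the proof. ☐

**Theorem 4.2.** *Let $\varepsilon\in(0,\varepsilon_1]$, $s\ge s_0(\varepsilon,g)$ and $G=\lceil\varepsilon^{-3}s\rceil$. The least number $m^\star$ of rows of a matrix inducing an $\varepsilon$-tessellation on $\mathcal E_{\mathcal I,s}$ satisfies*

$$\frac{sg}{\varepsilon^3\log^{3/2}(1/\varepsilon)}\lesssim m^\star\lesssim\frac{s\,(g+\log(1/\varepsilon))}{\varepsilon^3}.$$

*Consequently, for each fixed $g$, the value $\alpha=3$ is the smallest exponent for which $O\big(\varepsilon^{-\alpha}(s\log(eG/s)+sg)\big)$ suitably chosen rows suffice for all $\varepsilon$, $s$ and $G$.*

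*Proof.* The lower bound is Thm. 4.1 with $p=1$, since $d\ge\varepsilon^{-3}sg$. The upper bound, and the sufficiency of $\alpha=3$ in general, follow from Lem. 4.1 and (12). If an exponent $\alpha<3$ sufficed, we would have

$$\varepsilon^{\alpha-3}=O\big(\log^{5/2}(1/\varepsilon)\big),$$

which is false as $\varepsilon\to0$. ☐

*Remark 4.1.* The power $3/2$ of $\varepsilon$ in $\theta(\varepsilon)$ cannot be increased in Thm. 3.1. The unit vectors with $\sigma_s(\mathbf x)\le\beta$ have mean width at most $w(\mathcal E_{\mathcal I,s})+\beta\sqrt d$. Let $\beta$ be a small multiple of $\varepsilon^{3/2}$, and let $G/s$ be large in terms of $\varepsilon$. Then Lem. 4.1 gives an $(\varepsilon/2)$-tessellation of this set with $\lfloor d/8\rfloor$ rows.

## 5. CONCLUSION

We determined the best exponent of $\varepsilon^{-1}$ in bounds of the form (1) for uniform 1-bit recovery of effectively group-sparse vectors. Over all matrices and all decoders it equals three, whereas it equals two without quantization. For fixed small $\varepsilon$, fixed $g$, $G=\lceil\varepsilon^{-3}s\rceil$ and $s\to\infty$, Gaussian matrices are optimal up to a power of $\log(1/\varepsilon)$.

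We have not determined the true size of $s_0$, which the recursion (3) presumably overestimates. It also remains open whether the factor $\log^{3/2}(1/\varepsilon)$ can be removed, and whether the term $s\log(eG/s)$ must be multiplied by $\varepsilon^{-3}$ for every matrix.
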